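# Rival Deception in Oligopoly Games: Stalemate or Runaway When Nash Seeking Firms Share Their Victims

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-free Nash equilibrium seeking (NES), a firm that knows a competitor's exploration signal can replay it with an adaptive gain and steer its own profit to a reference value. We ask what happens in the linear oligopoly studied by Tang, Krstic and Poveda [8] when the same signals leak to several firms. No reference vector is then attainable in the sense of the existing theory. We assume that Nash markups are positive, and that the deceivers have the same victims, are not deceived themselves, and ask for at least their Nash profits. For slow adaptation and small, fast exploration signals, we prove a dichotomy. For almost all references, almost every solution from an admissible compact set either drives all nominal prices above a bound fixed before the tuning, or converges to a periodic *stalemate*. In a stalemate, every deceiver earns exactly its reference on average, and its price oscillates with an amplitude that does not vanish with the exploration amplitude. A stalemate requires one deceiver to outweigh all the others together. For two deceivers with equal marginal costs and conflicting references, the stalemate is reached exactly when the firm that needs the higher price level has the more desirable product.

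**Keywords:** Nash equilibrium seeking · Deception · Oligopoly · Singular perturbations

## 1 Introduction

### 1.1 Motivation

Firms that do not know their demand can learn a Nash equilibrium by adding small sinusoids to their prices and correlating them with measured profits [2]. This works as long as the sinusoids stay private. Tang, Javed, Chen, Krstic and Poveda [7] showed that a player who copies another player's sinusoid biases that player's gradient estimate. By tuning the size of the copy with an integrator, the deceiver can regulate its own payoff. Tang, Krstic and Poveda [8] developed this mechanism for an $N$-firm oligopoly. Related mechanisms have been studied for stochastic exploration [9], bandit learning [6] and non-holonomic gradient play [1].

The main convergence theorems of [7,8,9] allow several deceivers. They are local, and they require the vector of references to be *attainable*: some deception gains must produce it at steady state, with a Hurwitz sensitivity matrix. In the oligopoly, this hypothesis fails in a basic situation. If one firm's signal leaks to two competitors, the victim responds only to a weighted sum of their gains, so the sensitivity matrix is singular. Nothing stops both firms from running the algorithm, and neither needs to know about the other. *What does the market do then?*

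Integrators that disagree about a common output are known to cause trouble. For example, biased decentralized frequency controllers admit no steady state, and a usual remedy is to add a leak [10]. Deception has an additional feature, because a firm that shakes its price loses profit. This loss is of order $a^2\delta_i^2$, where $a$ is the exploration amplitude and $\delta_i$ is the deception gain. It is treated as a small perturbation in [7,8,9]. We show that rivalry drives the gains to order $1/a$, where this term decides the outcome. To our knowledge, this regime has not been analyzed before.

### 1.2 Our Contributions

We consider $n\ge2$ undeceived deceivers with a common set of victims. Nash markups are positive, and references are at least the Nash profits. The results concern the original oscillatory dynamics, for slow adaptation, small amplitudes and high frequencies.

1. **A dichotomy (Theorem 1).** For almost all references, almost every solution from an admissible compact set either exceeds a prescribed price bound or converges to a periodic stalemate. A stalemate delivers every reference exactly on average. We compute its price oscillations, which persist as $a\to0$.
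2. **A dominance criterion (Theorem 2).** We determine which firms can lead a stalemate, and at which price levels. If the deceivers have equal marginal costs and none has a desirability exceeding the sum of the others', there is no stalemate. Runaway is then generic, even for references arbitrarily close to the Nash profits.
3. **Selection of the outcome (Theorem 3).** Suppose only one deceiver initially pushes prices up, as is always the case for two conflicting deceivers. Apart from a tangency case, an explicit scalar function then determines the fate of *every* solution from an admissible set.

We use standard methods: averaging [4], a change to slow and fast variables [5], and the cone argument of stable manifold theory [3]. The new ingredient is a limit system on a third time scale, together with its Lyapunov function.

## 2 System Model and Oligopoly Formulation

### 2.1 The Oligopoly

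Firm $i\in[N]=\{1,\dots,N\}$ has price $x_i$, marginal cost $m_i$ and consumer resistance $R_i>0$. We call $1/R_i$ its *desirability*. Total demand is $S_d$. Set

$$
\frac1{R_\|}=\sum_{j}\frac1{R_j},\qquad w_i=\frac{R_\|}{R_i},\qquad V(x)=R_\|S_d+\sum_j w_jx_j .
$$

The weights $w_i$ sum to one. We call $V$ the *price level*; it is the node voltage in the circuit analogy of [2]. The sales functions of [2,8] equal $(V(x)-x_i)/R_i$, so the profits are

$$
P_i(x)=-J_i(x)=\frac{(V(x)-x_i)(x_i-m_i)}{R_i}. \tag{1}
$$

As in those works, this formula is used at all prices. We denote the unique Nash equilibrium by $x^*$, and put $v_0=V(x^*)$ and $\overline m=\max_i m_i$.

### 2.2 Rival Deception in the Oligopoly

The deceivers are $\mathcal D=[n]$, with $2\le n<N$. Each of them deceives the same nonempty set of victims $\mathcal V\subset[N]\setminus\mathcal D$. Write the exploration amplitudes as $a_i=a\alpha_i$, with fixed $\alpha_i>0$ normalized by $\sum_{j\in\mathcal V}\alpha_j^2=1$. The leaked signal is $a\eta(t)$, where $\eta(t)=\sum_{j\in\mathcal V}\alpha_j\sin(\omega_jt)$. The dynamics of [8] become

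$$
\begin{aligned}
x_i&=u_i+a_i\sin(\omega_it)+a\delta_i\eta(t),\\
\dot u_i&=\frac{2k_i}{a_i}P_i(x)\sin(\omega_it), && i\in[N],\\
\dot\delta_i&=\varepsilon\varepsilon_i\big(P_i^{\rm ref}-P_i(x)\big), && i\in\mathcal D,
\end{aligned}\tag{2}
$$

with $\delta_i\equiv0$ for $i\notin\mathcal D$. The gains $k_i,\varepsilon_i>0$ are fixed, and $u_i$ is the *nominal price*. The following assumptions hold throughout.

**Assumption 1.** We have $\omega_i=\omega\overline\omega_i$, where the $\overline\omega_i$ are distinct positive rationals. We write $T$ for the least common period of the sinusoids.

**Assumption 2.** We have $x_i^*>m_i$ for all $i\in[N]$, and $P_i^{\rm ref}\ge P_i(x^*)$ for all $i\in\mathcal D$.

A statement holds *for fine tunings* if there is $\varepsilon^*>0$ such that, for all $\varepsilon,a\in(0,\varepsilon^*)$, it holds for every $\omega$ above some $\omega^*(\varepsilon,a)$. This includes the order of choices used in [8].

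### 2.3 The Average System

Define the *net deception* $\sigma=\sum_{i\in\mathcal D}w_i\delta_i$. Then

$$
V(x)=V(u)+\sum_jw_ja_j\sin(\omega_jt)+a\sigma\eta(t). \tag{3}
$$

Sines of distinct frequencies are orthogonal, and a product of three sines is odd in $t$ and so has mean zero. Since (1) is quadratic, the average of (2) is exactly

$$
\dot u_i=\frac{k_i}{R_i}\big[V(u)-m_i-d_i(\sigma)(u_i-m_i)\big], \tag{4a}
$$

$$
\dot\delta_i=\varepsilon\varepsilon_i\Big[P_i^{\rm ref}-P_i(u)+\frac{a^2}{2R_i}\Big(\delta_i(\delta_i-\sigma-\overline w)+(1-w_i)\alpha_i^2\Big)\Big]. \tag{4b}
$$

Here $\overline w=\sum_{j\in\mathcal V}\alpha_j^2w_j$, while $d_i(\sigma)=2-w_i-\sigma$ for victims and $d_i(\sigma)=2-w_i$ for all other firms. Let $K=\operatorname{diag}(k_1,\dots,k_N)$.

**Lemma 1.** *There is an open interval $I\ni0$ on which all $d_i$ are positive and (4a) has the form $\dot u=-KQ(\sigma)(u-h(\sigma))$. The matrix $Q(\sigma)$ is symmetric positive definite, and $h$ is smooth, with*

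$$
h_i(\sigma)=m_i+\frac{\overline V(\sigma)-m_i}{d_i(\sigma)},\qquad \overline V(\sigma):=V(h(\sigma)). \tag{5}
$$

*Moreover, $\overline V>\overline m$ and $\overline V'>0$ on $I$, $\overline V(0)=v_0$, and $\overline V(I)\supset[v_0,\infty)$.*

*Proof.* The sum $\sum_iw_i/d_i(\sigma)$ is less than one at $\sigma=0$, and it increases to infinity as $\sigma$ approaches the first zero of some $d_j$. Let $\overline\sigma>0$ be the first point where it equals one. For $\sigma<\overline\sigma$, the matrix

$$
Q(\sigma)=R_\|^{-1}\big(\operatorname{diag}(w_id_i)-ww^\top\big)
$$

is positive definite, because $(w^\top z)^2\le(\sum_i w_i/d_i)(\sum_i w_id_iz_i^2)$. Hence (4a) has a unique equilibrium $h(\sigma)$, which satisfies (5). Differentiating $\overline V=V(h)$ gives

$$
\Big(1-\sum_i\frac{w_i}{d_i}\Big)\overline V'=\sum_{j\in\mathcal V}\frac{w_j(\overline V-m_j)}{d_j^2}.
$$

Since $h(0)=x^*$, Assumption 2 gives $v_0>\overline m$. Let $I$ be the component of $\{\sigma<\overline\sigma:\overline V(\sigma)>\overline m\}$ that contains $0$. Then $\overline V'>0$ on $I$, so $I\supset[0,\overline\sigma)$. On $[0,\overline\sigma)$ the last display gives $\overline V'\ge c/(\overline\sigma-\sigma)$ for some $c>0$. Thus $\overline V\to\infty$ as $\sigma\uparrow\overline\sigma$. □

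For $i\in\mathcal D$, define

$$
\kappa_i=\frac{w_i\sqrt{2(1-w_i)}}{2-w_i},\quad p_i=2R_iw_i^2P_i^{\rm ref},\quad \gamma_i=\frac{\varepsilon_i}{2R_iw_i},\quad v_i=m_i+\frac{\sqrt{p_i}}{\kappa_i}.
$$

By (1) and (5),

$$
2R_iw_i^2\,P_i(h(\sigma))=\kappa_i^2\big(\overline V(\sigma)-m_i\big)^2. \tag{6}
$$

Thus $v_i$ is the price level that firm $i$ needs in order to earn its reference, and Assumption 2 gives $v_i\ge v_0$. The references *conflict* if the $v_i$, $i\in\mathcal D$, are not all equal.

By Lemma 1 and (6), each reference would be attainable if its firm were the only deceiver. With $n\ge2$ deceivers, the steady state depends on $\delta$ only through $\sigma$. The sensitivity matrix then has rank at most one, so the attainable set $\Omega$ of [8] is empty.

## 3 Main Results

### 3.1 The Contest Between Deceivers

In this section, sums over $i$ run over $\mathcal D$. The slow variables will be the efforts $r_i\approx aw_i\delta_i$. When $\sigma$ is bounded and $a\to0$, they lie in

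$$
H=\Big\{r\in\mathbb R^n:\sum_ir_i=0\Big\}.
$$

Motivated by (4b) and (6), set

$$
f_i(r,v)=\gamma_i\big[p_i+r_i^2-\kappa_i^2(v-m_i)^2\big].
$$

On $v>\overline m$, the sum $\sum_if_i(r,v)$ has negative derivative in $v$. It is nonnegative at $v_0$ and tends to $-\infty$. It therefore has a unique root $\nu(r)\ge v_0$, which is a smooth, increasing and unbounded function of $\sum_i\gamma_ir_i^2$. The *contest dynamics* are

$$
\frac{dr}{ds}=F(r):=f(r,\nu(r)),\qquad r\in H. \tag{7}
$$

**Definition 1.** For $i,\ell\in\mathcal D$, let

$$
\rho_i(v)=\sqrt{\kappa_i^2(v-m_i)^2-p_i}\quad(v\ge v_i),\qquad G_\ell=\rho_\ell-\sum_{i\ne\ell}\rho_i .
$$

A *stalemate* is a pair $(\ell,v)$ with $v>\max_iv_i$, $G_\ell(v)=0$ and $G_\ell'(v)>0$. Its *leader* is $\ell$. Its *effort vector* $r^*\in H$ is given by $r_\ell^*=\rho_\ell(v)$ and $r_i^*=-\rho_i(v)$ for $i\neq\ell$.

This definition does not involve the gains $k_i,\varepsilon_i$ or the choice of victims. We call $P^{\rm ref}$ *regular* if every equilibrium of (7) is hyperbolic.

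**Lemma 2.**

1. *There is a smooth function $\Phi$ on $H$ with $\nabla\Phi\cdot F>0$ wherever $F\ne0$.*
2. *At an equilibrium $r$, the Jacobian $DF(r)$ is self-adjoint for some inner product on $H$. It is Hurwitz if and only if $r$ is the effort vector of a stalemate. Every such effort vector is an equilibrium.*
3. *Almost every $P^{\rm ref}$ satisfying Assumption 2 is regular.*

*Proof.* (1) Let $\lambda_i(z)=m_i+\sqrt{p_i+z^2}/\kappa_i$ and

$$
\Phi(r)=\sum_i\int_0^{r_i}\lambda_i(z)\,dz .
$$

Writing $\lambda_i=\lambda_i(r_i)$, we have $F_i=\gamma_i\kappa_i^2(\lambda_i-\nu)(\lambda_i+\nu-2m_i)$. Since $\sum_iF_i=0$,

$$
\nabla\Phi\cdot F=\sum_i(\lambda_i-\nu)F_i=\sum_i\gamma_i\kappa_i^2(\lambda_i-\nu)^2(\lambda_i+\nu-2m_i).
$$

The last factor is positive, which proves the claim.

(2) A point $r\in H$ is an equilibrium exactly when $|r_i|=\rho_i(v)$ for all $i$ and some $v\ge\max_iv_i$. In that case $v=\nu(r)$. Put $\beta_i=\kappa_i\sqrt{v-m_i}$. For $\zeta\in H$,

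$$
[DF\,\zeta]_i=2\gamma_i\big(r_i\zeta_i-\beta_i^2\,D\nu\,\zeta\big).
$$

With $\langle\zeta,\zeta'\rangle=\sum_i\zeta_i\zeta_i'/(2\gamma_i\beta_i^2)$, we obtain

$$
\langle DF\,\zeta,\zeta'\rangle=\sum_i\frac{r_i}{\beta_i^2}\zeta_i\zeta_i',\qquad \zeta,\zeta'\in H.
$$

So $DF$ is self-adjoint, and it is Hurwitz exactly when this form is negative definite on $H$.

If $r_i,r_j\ge0$ for two distinct indices, the form is nonnegative at the difference of the two coordinate vectors. Because $\sum_ir_i=0$, negative definiteness therefore forces one entry $r_\ell$ to be positive and all others to be negative. The form then equals

$$
\frac{\rho_\ell}{\beta_\ell^2}\Big(\sum_{i\ne\ell}\zeta_i\Big)^2-\sum_{i\ne\ell}\frac{\rho_i}{\beta_i^2}\zeta_i^2 .
$$

By the Cauchy–Schwarz inequality and its equality case, this is negative definite exactly when $\beta_\ell^2/\rho_\ell>\sum_{i\ne\ell}\beta_i^2/\rho_i$. Since $\rho_i'=\beta_i^2/\rho_i$, the condition is $G_\ell'(v)>0$.

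(3) Define $\Psi:H\times(\overline m,\infty)\to\mathbb R^n$ by $\Psi_i(r,v)=\kappa_i^2(v-m_i)^2-r_i^2$. At an equilibrium, $\Psi(r,\nu(r))=p$. If the equilibrium is not hyperbolic, self-adjointness gives $\zeta\ne0$ with $DF\,\zeta=0$. Then $(\zeta,D\nu\,\zeta)\in\ker D\Psi$, so $p$ is a critical value of $\Psi$. Such values form a null set by Sard's theorem. □

### 3.2 Stability

A set $\mathcal C$ of initial states $(u(0),\delta(0))$ is *admissible* if it is compact and $\sigma\in I$ on it. For example, $\mathcal C$ can be a neighborhood of any bounded set of prices with $\delta(0)=0$. A solution *exceeds $M$* if at some time $u_j>M$ for all $j\in[N]$.

**Theorem 1.** *Consider (2) under Assumptions 1 and 2.*

1. *Let $(\ell,v)$ be a stalemate with effort vector $r^*$. Put $\sigma^*=\overline V^{-1}(v)$, and $r_j^*=0$ for $j\notin\mathcal D$. For fine tunings, (2) has a locally exponentially stable $T$-periodic solution along which*

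$$
\frac1T\int_0^TP_i(x(t))\,dt=P_i^{\rm ref},\qquad i\in\mathcal D, \tag{8}
$$

$$
V(x(t))=v+\mathcal O(a),\qquad x_j(t)=h_j(\sigma^*)+\frac{r_j^*}{w_j}\eta(t)+\mathcal O(a),\quad j\in[N]. \tag{9}
$$

2. *Let $P^{\rm ref}$ be regular, and fix $M>0$ and an admissible set $\mathcal C$. For fine tunings, the solution from almost every point of $\mathcal C$ either exceeds $M$ or converges exponentially to the periodic solution of a stalemate.*

*Proof.* The constants $c,C>0$, and those in $\mathcal O(\cdot)$, do not depend on $\varepsilon,a,\omega$. Differential inequalities are understood almost everywhere.

**Step 1: Coordinates and averaging.** Let $\hat\sigma(r)=\overline V^{-1}(\nu(r))\ge0$. On $\{\sigma\in I\}$ we use the smooth coordinates $\chi=(y,\xi,r)$ given by

$$
y=u-h(\sigma),\qquad \xi=\sigma-\hat\sigma(r),\qquad r_i=a\Big(w_i\delta_i-\frac\sigma n\Big).
$$

Note that $r\in H$. Substituting $u=h(\sigma)+y$ and $a\delta_i=(r_i+a\sigma/n)/w_i$ in (4b) gives $w_i\dot\delta_i=\varepsilon\phi_i(y,\sigma,r,a)$. The function $\phi$ is smooth, including at $a=0$, and by (6),

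$$
\phi(0,\sigma,r,0)=f(r,\overline V(\sigma)).
$$

The function $\psi(\sigma,r)=\sum_if_i(r,\overline V(\sigma))$ satisfies $\partial_\sigma\psi<0$ on $I$ and $\psi(\hat\sigma(r),r)=0$.

For fixed $\varepsilon$ and $a$, system (2) has the form $\dot\chi=X(\omega t,\chi)$, with $X$ smooth and periodic in its first argument. Let $\overline X$ be its mean, and apply the averaging substitution

$$
\chi=\tilde\chi+\frac1\omega\int_0^{\omega t}\big(X(\tau,\tilde\chi)-\overline X(\tilde\chi)\big)\,d\tau .
$$

On a compact set, this substitution is $C^1$-close to the identity for large $\omega$, and it equals the identity at multiples of $T$. It transforms the vector field into $\overline X+\mathcal R$, where $\mathcal R$ is $T$-periodic. Both $\mathcal R$ and its state derivative tend uniformly to zero as $\omega\to\infty$.

All compact sets used below are independent of the tuning. We take $\omega$ so large that, on these sets, the substitution moves points by at most $a$, and $|\mathcal R|+|D_\chi\mathcal R|\le\varepsilon a^2$. Let $\Pi$ be the orthogonal projection onto $H$. Dropping tildes, the original system becomes

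$$
\begin{aligned}
\dot y&=-KQ(\sigma)y-\varepsilon h'(\sigma)\mathbf 1^\top\phi+\mathcal R_1,\\
\dot\xi&=\varepsilon\mathbf 1^\top\phi-\varepsilon a\,D\hat\sigma(r)\Pi\phi+\mathcal R_2,\\
\dot r&=\varepsilon a\,\Pi\phi+\mathcal R_3,
\end{aligned}\tag{10}
$$

where $\sigma=\xi+\hat\sigma(r)$.

**Step 2: Reduction to the contest.** Fix $\overline r>0$ and an admissible set $\mathcal C$, and let $s=\varepsilon at$. Solutions from $\mathcal C$ have $r(0)=\mathcal O(a)$. We claim that, for fine tunings, they exist until $|r|$ reaches $\overline r$, or forever if it does not, and meanwhile satisfy

$$
|y|+|\xi|+\Big|\frac{dr}{ds}-F(r)\Big|\le C\big(e^{-cs/a}+\varepsilon+a\big). \tag{11}
$$

Choose a compact interval $I_1\subset I$ containing all initial values of $\sigma$ and all values $\hat\sigma(r)$ with $|r|\le\overline r$. Let $I_2\subset I$ be a compact interval containing $I_1$ in its interior. Put $\|y\|=(y^\top K^{-1}y)^{1/2}$ and $\overline y=1+\max_{\mathcal C}\|y\|$. We work in the compact set

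$$
\mathcal B=\{\|y\|\le\overline y,\ \sigma\in I_2,\ |r|\le\overline r\}.
$$

There, positive definiteness of $Q$ gives $\frac d{dt}\|y\|\le-c\|y\|+C\varepsilon$. Hence

$$
\|y(t)\|\le\|y(0)\|e^{-ct}+C\varepsilon .
$$

Both $\dot\sigma$ and $\dot\xi$ equal $\varepsilon\psi(\sigma,r)+\varepsilon\,\mathcal O(\|y\|+a)$. Also $\xi\psi\le-c\xi^2$ and $\hat\sigma(r)\in I_1$. Therefore each of $q=|\xi|$ and $q=\operatorname{dist}(\sigma,I_1)$ satisfies

$$
\dot q\le-c\varepsilon q+C\varepsilon(\|y\|+a).
$$

Inserting the bound on $\|y\|$ and integrating gives $q(t)\le q(0)e^{-c\varepsilon t}+C(\varepsilon+a)$. In particular, the solution can leave $\mathcal B$ only through $|r|=\overline r$. Finally, $\Pi\phi=F(r)+\mathcal O(|y|+|\xi|+a)$, and (11) follows.

**Step 3: Dynamics near an equilibrium.** Let $r^*$ be a hyperbolic equilibrium of (7). Put $\chi^*=(0,0,r^*)$ and $\sigma^*=\hat\sigma(r^*)$. Write (10) as

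$$
\dot y=Y_1,\qquad \dot\xi=\varepsilon Y_2,\qquad \dot r=\varepsilon aY_3.
$$

Then $Y(t,\chi^*)=\mathcal O(a)$. As $\varepsilon,a\to0$, the field $Y$ and its state derivative converge, uniformly in $t$, to those of

$$
\big(-KQ(\sigma)y,\ \mathbf 1^\top\phi,\ \Pi\phi\big)\big|_{a=0}.
$$

The first component vanishes when $y=0$. When $y=0$ and $\xi=0$, the second vanishes and the third equals $F(r)$. So the limiting Jacobian at $\chi^*$ is block lower triangular, with diagonal blocks

$$
-KQ(\sigma^*),\qquad \partial_\sigma\psi(\sigma^*,r^*),\qquad DF(r^*).
$$

Split $H=H^-\oplus H^+$ into the stable and unstable subspaces of $DF(r^*)$, and let $|\cdot|_*$ be the norm from Lemma 2(2). For a difference $\Delta\chi$ of two states, define

$$
E_1=L^2\|\Delta y\|,\quad E_2=L|\Delta\xi|,\quad E_3=|\Delta r^-|_*,\quad E_4=|\Delta r^+|_*,\quad E=\max_kE_k .
$$

In the norm $E$, the off-diagonal blocks of the limiting Jacobian are $\mathcal O(1/L)$. Fix $L$ large, and then fix a small closed $E$-ball $U$ about $\chi^*$. By the mean value theorem, for fine tunings the difference of any two solutions in $U$ satisfies

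$$
\dot E_k\le\tau_k(-2cE_k+cE)\quad(k\le3),\qquad \dot E_4\ge\varepsilon a\,(2cE_4-cE), \tag{12}
$$

where $(\tau_1,\tau_2,\tau_3)=(1,\varepsilon,\varepsilon a)$.

*Suppose $H^+=0$.* By Lemma 2, this is the case of a stalemate. The first three inequalities in (12) also hold for $\Delta\chi=\chi(t)-\chi^*$, with an additional term $\tau_kCa$. Hence $U$ is forward invariant, and so is a concentric ball of radius $\mathcal O(a)$. For two solutions in $U$, (12) gives $\dot E\le-c\varepsilon aE$. The period map is thus a contraction of $U$. Its fixed point gives a $T$-periodic solution within $\mathcal O(a)$ of $\chi^*$, which attracts exponentially every solution that enters $U$.

Along this solution, $u=h(\sigma^*)+\mathcal O(a)$, $\sigma=\sigma^*+\mathcal O(a)$ and $a\delta_i=r_i^*/w_i+\mathcal O(a)$. With (3), this gives (9). Integrating the last equation of (2) over one period gives (8). Part 1 is proved.

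*Suppose $H^+\ne0$.* Let $Z$ be the set of states at time $0$ whose solutions remain in $U$ forever. Take two such solutions, and suppose that initially $E_4>\max(E_1,E_2,E_3)$. While $E=E_4$, (12) shows that $E_4$ grows exponentially and that any other $E_k$ above $E/2$ decreases. The strict inequality therefore persists and $E_4\to\infty$, which is impossible in $U$.

Hence $E_4\le\max(E_1,E_2,E_3)$ for every pair of points in $Z$. Thus $Z$ is a Lipschitz graph over a subset of the $(y,\xi,r^-)$ space, and it has measure zero. The time-$kT$ maps of (2) are diffeomorphisms on their open domains. Taking preimages of $Z$ for $k=0,1,\dots$, we conclude that the initial states whose solutions eventually remain in $U$ form a null set.

**Step 4: Large efforts imply high prices.** Given $M$, choose $\overline r$ so large that $(\nu(r)+m_j)/2>M+1$ for all $j\in[N]$ whenever $|r|=\overline r$. Since $\hat\sigma(r)\ge0$, we have $0<d_j(\hat\sigma(r))<2$. By (5), $h_j(\hat\sigma(r))>M+1$ on this sphere.

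The speed $|dr/ds|$ is bounded in $\mathcal B$, so a solution from $\mathcal C$ can reach the sphere only at a slow time $s\ge c$. At that time, (11) gives $u=h(\hat\sigma(r))+\mathcal O(\varepsilon+a)$. For fine tunings, any solution that reaches the sphere therefore exceeds $M$.

**Step 5: The remaining solutions.** Let $P^{\rm ref}$ be regular, and suppose $|r|<\overline r$ for all time. There are finitely many equilibria in $\{|r|\le\overline r\}$. Choose $\theta>0$ so that the closed $\theta$-balls about them are disjoint, and so that $(0,0,r)$ is interior to the corresponding set $U$ whenever $r$ is in such a ball.

By (11), $dr/ds=F(r)+\mathcal O(\varepsilon+a)$ at late times. By Lemma 2(1), for fine tunings $\Phi$ then increases at a rate bounded below outside the $\theta/2$-balls. Since the speed is bounded, each crossing from distance $\theta/2$ to distance $\theta$ raises $\Phi$ by at least a constant $\mu>0$, independent of the tuning.

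Choose $\theta'<\theta/2$ so that $\Phi$ varies by less than $\mu/2$ on each $\theta'$-ball. After decreasing $\varepsilon^*$, the function $\Phi$ also increases at a rate bounded below outside the $\theta'$-balls. Since $\Phi$ is bounded, $r$ visits these small balls at arbitrarily late times. If after such a visit $r$ leaves the concentric $\theta$-ball, then $\Phi$ has gained at least $\mu/2$ by the first visit to a small ball after that exit. This can happen only finitely often.

So $r$ eventually remains in one $\theta$-ball, and by (11), $\chi$ eventually remains in the corresponding $U$. By Step 3, outside a null set of initial states, the equilibrium is a stalemate and the solution converges exponentially to its periodic solution. □

### 3.3 Which Outcome Occurs

Theorem 1 makes the existence of a stalemate the decisive question. The answer depends on the market positions of the deceivers.

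**Theorem 2.**

1. *Let $\ell\in\mathcal D$ and $v>v_0$. The pair $(\ell,v)$ is a stalemate for some $P^{\rm ref}$ satisfying Assumption 2 if and only if*

$$
\kappa_\ell\sqrt{v-m_\ell}>\sum_{i\ne\ell}\kappa_i\sqrt{v-m_i}. \tag{13}
$$

2. *Suppose the deceivers have a common marginal cost $m$. Then each $P^{\rm ref}$ has at most one stalemate. It has one with leader $\ell$ if and only if $\kappa_\ell>\sum_{i\ne\ell}\kappa_i$ and $G_\ell$ is negative somewhere on $(\max_iv_i,\infty)$. In that case, $1/R_\ell>\sum_{i\ne\ell}1/R_i$.*

*Proof.* (1) Let $\beta_i=\kappa_i\sqrt{v-m_i}$. At a stalemate, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{i\ne\ell}\beta_i\Big)^2\le\Big(\sum_{i\ne\ell}\rho_i\Big)\Big(\sum_{i\ne\ell}\frac{\beta_i^2}{\rho_i}\Big)<\rho_\ell\cdot\frac{\beta_\ell^2}{\rho_\ell}=\beta_\ell^2 .
$$

Conversely, suppose $\beta_\ell>B:=\sum_{i\ne\ell}\beta_i$. For small $z>0$, choose $p$ so that $\rho_\ell(v)=zB$ and $\rho_i(v)=z\beta_i$ for $i\ne\ell$. Then $v_0<v_i<v$ for all $i$. Moreover, $G_\ell(v)=0$ and $G_\ell'(v)=(\beta_\ell^2-B^2)/(zB)>0$.

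(2) By (13), a leader satisfies $\kappa_\ell>\sum_{i\ne\ell}\kappa_i$, and at most one firm can do so. Fix such an $\ell$ and set

$$
z=\frac1{(v-m)^2-(v_\ell-m)^2},\qquad c_i=(v_\ell-m)^2-(v_i-m)^2 .
$$

The map $v\mapsto z$ is a decreasing diffeomorphism from $(\max_iv_i,\infty)$ onto an interval $(0,\overline z)$, and

$$
\sqrt z\,G_\ell(v)=\kappa_\ell-g(z),\qquad g(z)=\sum_{i\ne\ell}\kappa_i\sqrt{1+c_iz}.
$$

Stalemates correspond to points with $g=\kappa_\ell$ and $g'>0$. Since $g$ is concave, there is at most one such point. If it exists, $g$ exceeds $\kappa_\ell$ just to its right. Conversely, if $g$ exceeds $\kappa_\ell$ somewhere, then $g(0)<\kappa_\ell$ and concavity give a first crossing with $g'>0$.

For the last claim, write $\kappa_i^2=2w_i(1-w_i)\cdot w_i/(2-w_i)^2$. The function $w/(2-w)^2$ is increasing, and

$$
w_i(1-w_i)-w_j(1-w_j)=(w_i-w_j)(1-w_i-w_j).
$$

Since $w_i+w_j<1$ for distinct deceivers,

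$$
\kappa_i>\kappa_j\iff w_i>w_j. \tag{14}
$$

Thus the leader has the largest weight among the deceivers. The ratio $\kappa_i/w_i$ is a decreasing function of $w_i$, so

$$
\kappa_\ell>\sum_{i\ne\ell}\kappa_i>\frac{\kappa_\ell}{w_\ell}\sum_{i\ne\ell}w_i .
$$

Hence $w_\ell>\sum_{i\ne\ell}w_i$. □

Theorems 1 and 2 give the following at once.

**Corollary 1.** *Suppose the deceivers have a common marginal cost and $1/R_\ell\le\sum_{i\ne\ell}1/R_i$ for every $\ell\in\mathcal D$. Fix a regular $P^{\rm ref}$, a bound $M$ and an admissible set $\mathcal C$. For fine tunings, almost every solution from $\mathcal C$ exceeds $M$.*

This applies, for instance, to any number $n\geq2$ of identical deceivers, and to references arbitrarily close to their Nash profits.

We can remove the exceptional sets when only one firm wants a price level above $\nu(0)$, the level at which the contest begins. After relabeling, this means

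$$
v_1>\nu(0)\ge v_i,\qquad i=2,\dots,n. \tag{15}
$$

For conflicting references, $\nu(0)$ lies strictly between $\min_iv_i$ and $\max_iv_i$. So (15) holds whenever $v_1>v_2=\dots=v_n$, which covers every conflict between two deceivers. It also holds if $v_1$ is the unique maximum and $\varepsilon_1$ is large enough relative to the other $\varepsilon_i$.

**Theorem 3.** *Assume (15), and fix $M>0$ and an admissible set $\mathcal C$.*

1. *If $G_1$ has no zero in $(v_1,\infty)$, then for fine tunings every solution from $\mathcal C$ exceeds $M$.*
2. *If $G_1$ has a zero there and its first zero $v^*$ is simple, then $(1,v^*)$ is a stalemate. For fine tunings, every solution from $\mathcal C$ converges exponentially to its periodic solution.*

*Proof.* Use the coordinates $b_i=-r_i$, $i\ge2$, so that $r_1=\sum_{i\ge2}b_i$. Since $\nu(r)\ge\nu(0)\ge v_i$ for $i\ge2$, system (7) reads

$$
\frac{db_i}{ds}=\gamma_i\big(\rho_i(\nu(r))^2-b_i^2\big),\qquad i\ge2.
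$$

The orthant $b\ge0$ is forward invariant. Its equilibria are exactly the points $b_i=\rho_i(v)$ with $v\ge v_1$ and $G_1(v)=0$. Note that $G_1(v_1)<0$.

Let $r^0(s)$ be the solution of (7) from $0$. The right side of (11) has integral $\mathcal O(\varepsilon+a)$ over any fixed interval $[0,S]$. If $r^0$ exists on that interval, Grönwall's inequality gives

$$
|r(s)-r^0(s)|=\mathcal O(\varepsilon+a),\qquad s\le S, \tag{16}
$$

uniformly over solutions from $\mathcal C$, for as long as $|r|\le\overline r$.

In case 1 the orthant contains no equilibrium. By Lemma 2(1) and LaSalle's principle, $r^0$ leaves every bounded set. Take $\overline r$ from Step 4, and take $S$ with $|r^0(S)|>\overline r+1$. By (16), every solution from $\mathcal C$ reaches $|r|=\overline r$, and so exceeds $M$.

In case 2 we have $G_1'(v^*)>0$, so $(1,v^*)$ is a stalemate. Let $r^*$ be its effort vector. In the box $0\le b_i\le\rho_i(v^*)$, every coordinate satisfies $|r_i|\le|r_i^*|$, and hence $\nu(r)\le v^*$. The vector field therefore does not point out of the box on any face, so the box is forward invariant. Its only equilibrium is $r^*$. By LaSalle's principle, $r^0(s)\to r^*$.

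Take $\overline r>|r^*|$, and choose $S>0$ with $(0,0,r^0(S))$ in the interior of $U$. By (11) and (16), every solution from $\mathcal C$ is in $U$ at slow time $S$. Step 3 completes the proof. □

**Corollary 2.** *Let $n=2$, $m_1=m_2=m$ and $v_1>v_2$. Fix $M$ and an admissible set $\mathcal C$. The following hold for fine tunings.*

- *If $R_1\ge R_2$, every solution from $\mathcal C$ exceeds $M$.*
- *If $R_1<R_2$, every solution from $\mathcal C$ converges to the periodic solution of the stalemate $(1,v^*)$, where*

$$
(v^*-m)^2=\frac{p_1-p_2}{\kappa_1^2-\kappa_2^2},\qquad
r_1^*=-r_2^*=\kappa_1\kappa_2\sqrt{\frac{(v_1-m)^2-(v_2-m)^2}{\kappa_1^2-\kappa_2^2}}. \tag{17}
$$

*Proof.* The function $G_1$ has the sign of

$$
\rho_1^2-\rho_2^2=(\kappa_1^2-\kappa_2^2)(v-m)^2-(p_1-p_2),
$$

which is negative at $v_1$. It has a zero beyond $v_1$ exactly when $\kappa_1>\kappa_2$, and that zero is simple. Apply (14) and Theorem 3, and evaluate $\rho_1(v^*)$. □

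### 3.4 Intuition Behind Rival Deception

Consider two deceivers with $v_1>v_2$. At a price level between these values, firm 1 earns less than its reference and increases its gain. Firm 2 earns more than its reference and decreases its gain, because the integrator in (2) corrects errors of both signs. The two copies of the victims' signal grow in opposite phase and nearly cancel in $V(x)$.

Each firm still pays for its own oscillation through the term $r_i^2$ in (7). For firm 2, this cost removes the surplus and acts like a leak. For firm 1, it deepens the shortfall and provokes further escalation. The price level rises until firm 1 can afford the effort that firm 2 needs to shed its surplus. If that never happens, the contest does not stop.

By (9), the prices, sales and profits of all non-deceivers are constant up to $\mathcal O(a)$ in a stalemate. The large oscillations are thus absent from the victims' own measurements. By (17), their amplitude grows like the square root of the disagreement, so a small conflict has a large effect.

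**Remark 1.** In the runaway statements, the tuning depends on $M$. They show that no price bound survives as the tuning is refined, which rules out practical stability. We do not claim that solutions are unbounded for one fixed tuning. Also, total sales equal $S_d$, while the steady-state sales of the non-victims grow linearly with the price level. In economic terms, a runaway prices the victims out of the market, after which the linear model ceases to be realistic.

## 4 Numerical Results

The values in this section are evaluated from the formulas above. Take $R=(2,4,4)$, $m_i=20$ and $S_d=8$. The Nash prices are $(34,32,32)$, the Nash profits are $(49,27,27)$, and $v_0=41$. Let firms 1 and 2 deceive firm 3, so that $\kappa_1^2=1/9$ and $\kappa_2^2=3/98$.

First take $P^{\rm ref}=(50,27)$. Firm 1 asks for about 2% more than its Nash profit, and firm 2 only tries to keep its own. Acting alone, firm 1 would need the gain $\delta_1\approx0.09$ and the price level $v_1\approx41.21$. With both firms active, (17) gives $v^*\approx41.29$ and $r_1^*=\sqrt{27/71}$. As $a\to0$, the limiting prices are

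$$
x_1\approx34.20+1.23\sin(\omega_3t),\qquad x_2\approx32.17-2.47\sin(\omega_3t),\qquad x_3\approx32.62 .
$$

All sales are positive along this solution, and the deceivers' mean profits are exactly $50$ and $27$. The oscillation of firm 2 is about 20% of its markup, however small the exploration signals are.

Now take $P^{\rm ref}=(49,\,27.01)$. The firm that needs the higher price level is now firm 2, which has the less desirable product. By Corollary 2 with the labels exchanged, this extra demand of $0.01$ makes the solution from the Nash equilibrium exceed any prescribed bound, for fine tunings.

## 5 Conclusion

We described what happens when several firms in the oligopoly deceive the same victims, a case in which the attainable set of [8] is empty. Under Assumptions 1 and 2 and for fine tunings, the generic outcome is either a runaway past a prescribed bound or a stalemate led by a dominant firm. A stalemate meets every reference on average through price oscillations that survive the small-amplitude limit. It remains open to treat victim sets that only partly overlap, and to determine the eventual fate of a runaway at a fixed tuning.
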